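# Integrative learning of multi-index treatment effects under hidden confounding of arbitrary shape and generic strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized controlled trials (RCTs) are often too small to show how a treatment effect depends on many covariates. Observational studies (OSs) are larger but confounded. Faster rates from combining the two have typically required a confounding function that is simple, small, or built on the same features as the effect. We replace these conditions by genericity of one scalar. The confounding function is $\gamma c(x)$. Its shape $c$ obeys only a moment bound and may be chosen with knowledge of the effect, and the risk is averaged over its strength $\gamma\in[-1,1]$. The heterogeneous treatment effect (HTE) is an $s$-smooth function of a fixed number $r$ of linear combinations of $p$ covariates, with curvature bounded below in every direction of their span. We assume tail conditions, known propensity scores, and a known OS covariate density with bounded log-Hessian; estimating the OS nuisance functions adds one explicit term. With $n$ RCT and $m$ OS subjects, our learner has truncated squared error of order

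$$n^{-2s/(2s+r)}+\min\Big\{\frac{p\log n}{n},\ n^{-1/3}+\sqrt{p/m}\Big\}.$$

An OS of size proportional to $p$ therefore makes the required RCT size independent of $p$. In a Gaussian submodel this rate, capped at one, is minimax up to the displayed logarithm. In the same submodel, the gain is impossible in the worst case over $\gamma$, and for a fixed link it is possible exactly when the link is affine along no direction.

**Keywords:** Causal inference; Data integration; Hidden confounding; Minimax rate; Multi-index model; Spectral averaging

## 1. Introduction

Individualized treatment decisions require an estimate of the heterogeneous treatment effect (HTE) $\tau(x)$. A randomized controlled trial (RCT) identifies this function, but its sample size $n$ limits the number $p$ of covariates that can be used. Even when $\tau$ depends on a few linear combinations of the covariates, finding them costs a squared error of order $p/n$.

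A large observational study (OS) can estimate the contrast between treated and untreated subjects. That contrast equals the HTE plus an unknown confounding function. The integrative $R$-learner of Wu and Yang (2022) fits both functions, and its asymptotic variance improves on the RCT when the basis of the confounding function fails to span that of the HTE. Their aim is to benefit from the OS without prior knowledge of the confounding, and they leave open non-asymptotic bounds with $n$ fixed and the OS size $m$ growing. The obstacle to this aim is that an unrestricted confounding function can cancel the HTE and leave the OS uninformative.

Cancellation, however, needs a confounder of just the right strength. We write the confounding function as $\gamma c(x)$, let an adversary choose both $\tau$ and $c$, and average only over the scalar $\gamma$. For multi-index HTEs with curvature in every index direction, and under conditions on the covariates and nuisance functions, we obtain two positive results.

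- The OS alone yields an ordered basis of covariate space. Its first $j$ vectors capture the indices up to squared error of order $j^{-1/2}+\sqrt{p/m}$, plus nuisance error (Theorem 2).
- An $R$-learner fitted to the RCT in this basis replaces $p/n$ by $n^{-1/3}+\sqrt{p/m}$, plus nuisance error (Theorem 3).

In a Gaussian submodel we show that both new terms are sharp, and that neither the average over $\gamma$ nor the curvature can be dropped (Theorems 4 and 5). For example, take one index, $p=n$ and $m=n^{5/3}$ in that submodel. No RCT-only estimator is uniformly consistent, while our learner has averaged risk of order $n^{-1/3}$.

*Related work.* Kallus et al. (2018) correct an OS estimate under a parametric confounding function. Cai and Pu (2024) give minimax transfer rates when the bias is close to a polynomial. Jung and Yang (2026) allow arbitrary confounding and use the OS to reduce the variance of an RCT estimator. By Theorem 4(b), a guarantee that is uniform over all confounding cannot improve on $p/n$ in our model.

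Closest to our method are Hatt et al. (2022) and Oprescu and Kallus (2024), who learn features from confounded data and reuse them on experimental data. In regression, Damian et al. (2022) obtain a target sample size free of $p$ for multi-index polynomials. All three assume that the two tasks share a low-dimensional representation. Here the OS contrast may depend on all $p$ covariates and need have no index structure.

Our use of genericity follows the measure-theoretic argument for faithfulness (Meek, 1995), whose quantitative version can fail badly in large graphs (Uhler et al., 2013). Janzing and Schölkopf (2018) use generic orientation to detect linear confounding. Cornacchia et al. (2025) use a random covariate shift to make index models computationally easier. Our moment matrices combine principal Hessian directions (Li, 1992) with Fourier weights (Zhu and Zeng, 2006). The main tool is a form of spectral averaging (Wegner, 1981; Simon and Wolff, 1986) for perturbations that have low rank but may be indefinite.

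Section 2 sets out the model and Section 3 constructs the learner. Sections 4 and 5 give upper and lower bounds, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. Data sources and model assumptions

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(A)$. We observe $n\ge2$ i.i.d. subjects from the RCT ($S=1$) and, independently, $m$ i.i.d. subjects from the OS ($S=0$). Expectations in the two populations are written $\mathbb E_1$ and $\mathbb E_0$. Put $e(X,S)=P(A=1\mid X,S)$, $\mu(X)=\mathbb E_1(Y\mid X)$ and $Q_a(X)=\mathbb E_0(Y\mid X,A=a)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|h\|_q=(\mathbb E_0|h|^q)^{1/q}$. Fix an integer $r\le p$ and constants $s\ge1$ and $K\ge2$.

**Assumption 1** *(Valid RCT and common HTE): Given $X$ and $S=1$, $A$ is independent of $\{Y(0),Y(1)\}$. The score $e(X,1)\in[1/K,1-1/K]$ is known. In both studies, $\mathbb E\{Y(1)-Y(0)\mid X,S\}=\tau(X)$.*

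**Assumption 2** *(Shape and strength): The law of the data belongs to a family indexed measurably by $\gamma\in[-1,1]$. All members share $\tau$ and the two covariate laws. For a function $c$ with $\|c\|_2<\infty$, the OS contrast $Q_1-Q_0$ equals*

$$\omega_\gamma=\tau+\gamma c. \tag{1}$$

For instance, let $Y(a)=b(X)+a\tau(X)+\gamma u(X,U)+\epsilon$, where $U$ is hidden and $\epsilon$ is independent noise. Any law of $(X,U,A)$ that is free of $\gamma$ gives (1), with $c(X)=\mathbb E_0(u\mid X,A=1)-\mathbb E_0(u\mid X,A=0)$. Thus $\gamma$ is the coefficient of the hidden confounder in the outcome equation. The data come from a single unknown value of $\gamma$.

**Assumption 3** *(Index model): $\tau(x)=g(Bx)$, where $B\in\mathbb R^{r\times p}$, $BB^{\mathsf T}=I_r$ and $g\in\mathcal G$. Here $g\in\mathcal G$ means that, for every $R\ge1$, the function $g(R\,\cdot)$ has Hölder norm of order $s$ at most $KR^K$ on $[-1,1]^r$.*

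Order $s=1$ means Lipschitz. For suitable $K$, the class contains any given polynomial and, when $s=1$, any given ReLU network on $r$ inputs.

**Assumption 4** *(Covariates): In both studies, $\mathbb E_S\exp(|v^{\mathsf T}X|/K)\le2$ for all unit $v$. In the OS, $X$ has a positive $C^2$ density $f$ with $\|\nabla^2\log f\|\le K$.*

The RCT covariates need not have a density, so eligibility restrictions are allowed. For a weight function $\phi$ and a function $h$ with $\|h\|_2<\infty$, define the symmetric matrices

$$H_\phi=\frac{\nabla^2(\phi f)}{f},\qquad M_\phi(h)=\mathbb E_0\{h(X)H_\phi(X)\}. \tag{2}$$

For smooth $h$ of moderate growth, integration by parts gives $M_\phi(h)=\mathbb E_0(\phi\nabla^2h)$, a weighted average Hessian. With $\phi_\xi(x)=\exp(\mathrm i\xi^{\mathsf T}x)$, define the curvature

$$\kappa(\tau)=\min_{w\in\operatorname{row}(B),\,|w|=1}\ \max_{|\xi|\le1}\ |w^{\mathsf T}M_{\phi_\xi}(\tau)w|.$$

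**Assumption 5** *(Curvature): $\kappa(\tau)\ge\kappa_0$ for a constant $\kappa_0>0$.*

## 3. The proposed learner

We first explain what a confounded contrast identifies. We then use the OS to order the directions of covariate space, and the RCT to fit the HTE in that order.

### 3.1. Identification of the relevant directions

A function $h$ is *constant along* $v$, or *affine along* $v$, if $t\mapsto h(x+tv)$ is constant, or affine, for every $x$.

**Proposition 1** *Suppose Assumptions 2–4 hold and $g$ is affine along no nonzero direction.*

*(a) The curvature $\kappa(\tau)$ is positive.*

*(b) For all but at most $r^2(r+1)/2$ values of $\gamma$, the HTE is constant along every direction along which $\omega_\gamma$ is constant.*

A bounded link meets the condition whenever it is constant along no direction. A linear link does not. Indeed, if $\tau=x_1$ and $c=x_2$, then $\omega_\gamma$ is constant along $(\gamma,-1)$, and $\tau$ is not unless $\gamma=0$.

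Part (b) does not reduce dimension by itself, because $\omega_\gamma$ may vary in every direction. The next step uses the fact that it can have sizeable moments (2) in only a few directions.

### 3.2. Ordering the directions with the OS

Let $\hat e,\hat Q_0,\hat Q_1,\hat f$ and $\hat\mu$ be working versions of $e(\cdot,0),Q_0,Q_1,f$ and $\mu$. We treat them as fixed, as when they are fitted on separate data. Define $\hat H_\phi$ by (2) with $\hat f$ in place of $f$. For OS subjects, form the usual augmented outcome

$$\widetilde Y=\hat Q_1-\hat Q_0+\frac{A(Y-\hat Q_1)}{\hat e}-\frac{(1-A)(Y-\hat Q_0)}{1-\hat e}.$$

Take a $\delta_0$-net of the unit ball of $\mathbb R^p$ with at most $(3/\delta_0)^p$ points, where $\delta_0$ is the constant in Lemma 7. Let $\Phi$ consist of $\cos(\xi^{\mathsf T}x)$ and $\sin(\xi^{\mathsf T}x)$ for $\xi$ in this net. Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Put $J=\lceil 8\{p+\log(|\Phi||\mathcal N|)\}\rceil$.

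a) Form $J$ disjoint blocks of $\lfloor m/J\rfloor$ OS subjects. For $\phi\in\Phi$ and $u\in\mathcal N$, let $\operatorname{med}(\phi,u)$ be the median of the block averages of $\widetilde Y\,u^{\mathsf T}\hat H_\phi(X)u$.

b) Let $\hat M_\phi$ minimize $\max_{u\in\mathcal N}|u^{\mathsf T}Mu-\operatorname{med}(\phi,u)|$ over symmetric matrices $M$.

c) For $j=1,\dots,p$, let $v_j$ maximize $\max_{\phi\in\Phi}|\hat M_\phi v|$ over unit vectors $v$ orthogonal to $v_1,\dots,v_{j-1}$.

If $m<J$, take any orthonormal basis. Ties are broken measurably throughout.

### 3.3. A penalized $R$-loss on the RCT

Put $\varepsilon_n=n^{-s/(2s+r)}$. Appendix C constructs a finite set $\mathcal G_n\subset\mathcal G$ that approximates $\mathcal G$ to accuracy of order $\varepsilon_n$. The candidates are

$$\tilde\tau(x)=\tilde g\Big(\sum_{j=1}^k\beta_j\,v_j^{\mathsf T}x\Big),\qquad \tilde g\in\mathcal G_n,\quad 1\le k\le p,\quad \beta_j\in n^{-1/2}\mathbb Z^r,\quad \sum_j|\beta_j|^2\le r.$$

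Each has penalty $\Lambda=3rk+\sum_{j\le k}\sum_{l\le r}\log(1+n\beta_{jl}^2)$. The estimator $\hat\tau$ minimizes the $R$-loss of Nie and Wager (2021) with this penalty:

$$\frac1n\sum_{i\in\mathrm{RCT}}\big[Y_i-\hat\mu(X_i)-\{A_i-e(X_i,1)\}\tilde\tau(X_i)\big]^2+\frac{5K^4}{n}\Lambda. \tag{3}$$

The procedure uses $r,s,K$ and $\kappa_0$. It estimates neither $c$ nor $\gamma$.

## 4. Theoretical analysis

Two further assumptions control the noise and the working functions. Both are required for every $\gamma$.

**Assumption 6** *In the RCT, $|\hat\mu-\mu|\le K$. The error $\epsilon=Y-\mathbb E_1(Y\mid X,A)$ satisfies $\mathbb E_1(e^{t\epsilon}\mid X,A)\le e^{K^2t^2/2}$ for all real $t$.*

**Assumption 7** *In the OS, $\mathbb E_0\widetilde Y^4\le K'$ for a constant $K'$. For some $a_m\in[0,1]$, all $\phi\in\Phi$ and all unit $u$,*

$$\|\mathbb E_0(\widetilde Y\mid X)-\omega_\gamma\|_2\le a_m,\qquad \|u^{\mathsf T}(\hat H_\phi-H_\phi)u\|_4\le a_m.$$

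Assumption 6 does not require $\hat\mu$ to be consistent. For bounded outcomes it holds with $\hat\mu=0$ and a suitable $K$. The first error in Assumption 7 is the doubly robust product

$$\{e(\cdot,0)-\hat e\}\Big\{\frac{Q_1-\hat Q_1}{\hat e}+\frac{Q_0-\hat Q_0}{1-\hat e}\Big\}.$$

Hence $a_m=0$ when the OS propensity score and covariate density are known. The moment bound is the only restriction on $c$.

From now on, $\lesssim$ hides constants that depend only on $r,s,K,K',\kappa_0$. We write $\mathbb E^\gamma$ for expectation over the data at strength $\gamma$, and $\overline{\mathbb E}=\frac12\int_{-1}^1\mathbb E^\gamma\,d\gamma$.

**Theorem 2** *Under Assumptions 2–5 and 7, the basis of Section 3.2 satisfies, for every $j\le p$,*

$$\overline{\mathbb E}\sum_{i\ge j}|Bv_i|^2\lesssim j^{-1/2}+\sqrt{p/m}+a_m.$$

This result uses no experimental data. To measure the error of the final estimator, we use the truncated squared loss in the RCT population,

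$$L(\tilde\tau)=\mathbb E_1\min\big[\{\tilde\tau(X)-\tau(X)\}^2,\,1\big].$$

**Theorem 3** *Under Assumptions 1–7,*

$$\overline{\mathbb E}\,L(\hat\tau)\lesssim n^{-2s/(2s+r)}+n^{-1/3}+\sqrt{p/m}+a_m. \tag{4}$$

*Moreover, for every $\gamma$ and whichever basis the OS supplies,*

$$\mathbb E^\gamma L(\hat\tau)\lesssim n^{-2s/(2s+r)}+\frac{p\log n}{n}. \tag{5}$$

*Both bounds hold for the untruncated loss $\mathbb E_1(\hat\tau-\tau)^2$ with an extra factor $(\log n)^{2K}$.*

By Markov's inequality, the risk is at most $1/\delta$ times the bound (4) for all but a fraction $\delta$ of the strengths. The exceptional set may depend on $\tau$, $c$ and the sample sizes. On that set, (5) still gives the RCT-only rate up to a logarithm. For fixed $n$ and $m\to\infty$ with $a_m\to0$, the limit of (4) is free of $p$.

The proofs, in Appendices A–C, have three steps.

a) A Bessel-type inequality shows that all the matrices $M_\phi(\omega_\gamma)$ are of size $j^{-1/2}$, plus estimation error, on the span of $v_j,\dots,v_p$. The constant is free of $p$.

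b) Each such matrix has the form $F+\gamma G$, where $F=M_\phi(\tau)$ has rank at most $r$. On average over $\gamma$, the largest value of $|v^{\mathsf T}Fv|$ among unit vectors with $|(F+\gamma G)v|\le t$ is of order $t$. Curvature converts this into a bound on $|Bv|^2$.

c) The coefficients $Bv_j$ therefore decay. An oracle inequality for (3) balances $k/n$ against $k^{-1/2}$, which gives $n^{-1/3}$.

## 5. Limits for other methods

Consider the Gaussian submodel in which $X\sim N(0,I_p)$, $A\sim\text{Bernoulli}(1/2)$ and $\epsilon\sim N(0,1)$ are independent in both studies, and

$$Y=(A-\tfrac12)\{\tau(X)+(1-S)\gamma c(X)\}+\epsilon,\qquad \|c\|_4\le1. \tag{6}$$

It arises from $Y(a)=(a-\frac12)\tau(X)+\gamma c(X)U+\epsilon$, where $U=0$ in the RCT, and $U=\pm\frac12$ determines $A=U+\frac12$ in the OS. Take $\hat\mu=\hat Q_0=\hat Q_1=0$, $\hat e=1/2$ and $\hat f=f$. For $\tau$ satisfying Assumption 3, Assumptions 1, 2, 4, 6 and 7 then hold with $a_m=0$ and a constant $K'$ depending only on $r$ and $K$.

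For a class $\mathcal T$ of HTEs, define the minimax risk in (6) by

$$\mathcal R(\mathcal T)=\inf_{\tilde\tau}\ \sup_{\tau\in\mathcal T,\ \|c\|_4\le1}\overline{\mathbb E}\,L(\tilde\tau),$$

where the infimum is over all estimators that use both samples.

**Theorem 4** *Let $\mathcal T$ be the class defined by Assumptions 3 and 5, with $\kappa_0\le1/2$ and $K$ at least a constant depending on $r$ and $s$.*

*(a) For all $n,m,p$,*

$$\mathcal R(\mathcal T)\gtrsim n^{-2s/(2s+r)}+\min\Big\{1,\ \frac pn,\ n^{-1/3}+\sqrt{p/m}\Big\}.$$

*(b) If the average over $\gamma$ is replaced by a supremum and $p\ge r+64$, the minimax risk is $\gtrsim\min(1,p/n)$ for every $m$. This applies in particular to estimators that use only the RCT.*

Theorems 3 and 4(a) determine $\mathcal R(\mathcal T)$ up to constants whenever $p/n\ge n^{-1/3}+\sqrt{p/m}$, and up to a factor $\log n$ otherwise. The last result identifies the links for which dependence on $p$ can be removed.

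**Theorem 5** *Fix $g\in\mathcal G$ that is constant along no nonzero direction, and let $\mathcal T_g=\{g(B\,\cdot):BB^{\mathsf T}=I_r\}$. With constants that may also depend on $g$, the following hold.*

*(a) If $g$ is affine along no nonzero direction, then $\mathcal R(\mathcal T_g)\lesssim n^{-1/3}+\sqrt{p/m}$.*

*(b) Otherwise, $\mathcal R(\mathcal T_g)\gtrsim\min(1,p/n)$ for every $m$ and every $p\ge r+64$.*

For example, a large enough OS removes the cost of dimension for the links $z_1^2+z_2^2$, $\tanh z$ and $\max(z,0)$. It cannot do so for $z$ or $z_1z_2$.

## 6. Discussion

A confounded OS can improve the rate of HTE estimation even when the confounding function is more complex than the HTE. In the model studied here, generic confounding can hide linear effect modification but has limited ability to hide curvature. This gives a justification for learning features on confounded data that does not assume a shared representation.

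The results have four limitations.

- Linearity in $\gamma$ matters. For the quadratic path $\omega_\gamma(x)=(x_1+\gamma x_2)^2$, the conclusion of Proposition 1(b) fails at every $\gamma\ne0$. A parameter that enters only the treatment assignment is therefore not covered in general.
- The OS covariates need a smooth density that is known or accurately estimated.
- The estimator searches exponentially large sets, and we make no computational or empirical claim.
- The $n^{-1/3}$ lower bound uses a quadratic link and an unbounded shape $c$. It is sharp for the class $\mathcal T$, but the exact exponent for each individual link remains open.

# Supplementary material

## Outline of the appendices

- Appendix A: the moment matrices and Proposition 1.
- Appendix B: spectral averaging and Theorem 2.
- Appendix C: the oracle inequality and Theorem 3.
- Appendix D: the lower bounds and Theorems 4 and 5.

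## Appendix A. Proof of Proposition 1

We begin with two lemmas that are also used later. Let $\ell=\nabla\log f$, so that

$$H_\phi=\nabla^2\phi+\nabla\phi\,\ell^{\mathsf T}+\ell\,\nabla\phi^{\mathsf T}+\phi(\ell\ell^{\mathsf T}+\nabla\ell).$$

For a vector field $W$, put $DW=f^{-1}\operatorname{div}(fW)$. Then

$$w^{\mathsf T}H_\phi v=D(\psi v),\qquad\text{where }\ \psi=w^{\mathsf T}(\nabla\phi+\phi\ell). \tag{S1}$$

**Lemma 6** *Suppose Assumption 4 holds and $\|h\|_2<\infty$. Let $\phi,\phi_1,\phi_2,\dots$ be of the form $\cos(\xi^{\mathsf T}x)$ or $\sin(\xi^{\mathsf T}x)$ with $|\xi|\le1$.*

*(a) For unit $v$ and $w$, $\|w^{\mathsf T}H_\phi v\|_4\lesssim1$.*

*(b) If $h$ is constant along $v$, then $M_\phi(h)v=0$.*

*(c) For any orthonormal $u_1,\dots,u_j$, $\ \sum_{i\le j}|M_{\phi_i}(h)u_i|^2\lesssim\|h\|_2^2$.*

**Proof** (a) Taylor's theorem gives $f(x+v)\ge f(x)\exp\{v^{\mathsf T}\ell(x)-K|v|^2/2\}$ for all $v$. Integrating in $x$ yields the known bound $\mathbb E_0e^{v^{\mathsf T}\ell}\le e^{K|v|^2/2}$. Hence, for unit $v$, each moment of $v^{\mathsf T}\ell$ is bounded by a constant. Since $|\phi|$, $|\nabla\phi|$ and $\|\nabla^2\phi\|$ are at most one and $\|\nabla\ell\|\le K$, (a) follows.

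(b) By (S1), $w^{\mathsf T}M_\phi(h)v=\int h\,\partial_v(f\psi)\,dx$, and the integral converges absolutely. On almost every line parallel to $v$, both $f\psi$ and its derivative are integrable, so the derivative integrates to zero. As $h$ is constant on each such line, Fubini's theorem gives (b).

(c) For smooth compactly supported $W$, two integrations by parts give the divergence identity familiar from Malliavin calculus (Nualart, 2006):

$$\mathbb E_0(DW)^2=-\mathbb E_0\{W^{\mathsf T}\nabla(DW)\}=\mathbb E_0\sum_{i,k}\partial_iW_k\,\partial_kW_i-\mathbb E_0(W^{\mathsf T}\nabla\ell\,W).$$

Therefore

$$\mathbb E_0(DW)^2\le\mathbb E_0\|\nabla W\|_F^2+K\,\mathbb E_0|W|^2. \tag{S2}$$

Mollification extends (S2) to compactly supported $C^1$ fields. Smooth cutoffs and Fatou's lemma then extend it to every $C^1$ field for which the right side is finite.

Put $w_i=M_{\phi_i}(h)u_i$, $\psi_i=w_i^{\mathsf T}(\nabla\phi_i+\phi_i\ell)$ and $W=\sum_i\psi_iu_i$. We have

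$$\nabla\psi_i=\nabla^2\phi_i\,w_i+(w_i^{\mathsf T}\ell)\nabla\phi_i+\phi_i\nabla\ell\,w_i.$$

By orthonormality, the right side of (S2) equals $\sum_i\mathbb E_0(|\nabla\psi_i|^2+K\psi_i^2)\lesssim\sum_i|w_i|^2$. By (S1) and the Cauchy–Schwarz inequality,

$$\sum_i|w_i|^2=\mathbb E_0(h\,DW)\lesssim\|h\|_2\Big(\sum_i|w_i|^2\Big)^{1/2}.$$

This proves (c). ∎

**Lemma 7** *Under Assumptions 3–5, there is $\delta_0\in(0,1]$, depending only on $r,s,K,\kappa_0$, with the following property. There are $d\le r(r+1)/2$ weights $\phi_1,\dots,\phi_d\in\Phi$, not depending on $\gamma$ or the data, such that each $F_l=M_{\phi_l}(\tau)$ has rank at most $r$ and*

$$\kappa_0|Bv|^2\le4\sum_{l\le d}|v^{\mathsf T}F_lv|\qquad\text{for all }v\in\mathbb R^p. \tag{S3}$$

**Proof** Let $\Pi=B^{\mathsf T}B$. Lemma 6(b) and symmetry give $M_\phi(\tau)=\Pi M_\phi(\tau)\Pi$. These matrices therefore have rank at most $r$, and they span a space of dimension $d\le r(r+1)/2$ as $\phi$ ranges over $\Phi$.

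For unit $w$,

$$w^{\mathsf T}H_{\phi_\xi}w=\phi_\xi\{(\mathrm i\,w^{\mathsf T}\xi+w^{\mathsf T}\ell)^2+w^{\mathsf T}\nabla\ell\,w\}. \tag{S4}$$

On $|\xi|\le1$, the derivative of (S4) in $\xi$ along a unit vector $\zeta$ has modulus $\lesssim(1+|\zeta^{\mathsf T}X|)(1+|w^{\mathsf T}\ell|)^2$. Also $\|\tau\|_2\lesssim1$ by Assumptions 3 and 4. Thus $\xi\mapsto w^{\mathsf T}M_{\phi_\xi}(\tau)w$ has Lipschitz constant $\lesssim1$.

Choose $\delta_0$ so that moving $\xi$ to the net changes this quantity by at most $\kappa_0/2$. Taking a real or imaginary part gives $\max_{\phi\in\Phi}|w^{\mathsf T}M_\phi(\tau)w|\ge\kappa_0|w|^2/4$ for all $w\in\operatorname{row}(B)$.

Finally, choose $d$ of the matrices $M_\phi(\tau)$ that have maximal volume in their span. By Cramer's rule, every $M_\phi(\tau)$ is a combination of these with coefficients in $[-1,1]$. Taking $w=\Pi v$ gives (S3). ∎

**Proof of Proposition 1:**

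(a) Suppose $\kappa(\tau)=0$. Then some unit $w\in\operatorname{row}(B)$ has $\int\tau\,\partial_w^2(\phi_\xi f)\,dx=0$ for all $|\xi|\le1$. By the exponential moments in Assumption 4, this integral is real analytic in $\xi$, so it vanishes on $\mathbb R^p$. It is the Fourier transform of the tempered distribution $\partial_w^2(\tau f)-2\partial_w(\tau\partial_wf)+\tau\partial_w^2f$, which is therefore zero.

It follows that $\int\tau\,\partial_w^2(\chi f)\,dx=0$ for all smooth compactly supported $\chi$, and by approximation for all $\chi\in C_c^2$. Since $f$ is positive and $C^2$, the products $\chi f$ exhaust $C_c^2$. Hence $\partial_w^2\tau=0$ as a distribution. The continuous function $\tau$ is then affine along $w$, so $g$ is affine along $Bw\neq0$, a contradiction.

(b) Apply Lemma 7 with $\kappa_0=\kappa(\tau)$. Fix $l$, and put $F=F_l$, $G=M_{\phi_l}(c)$ and $Z_\lambda=G+\lambda F$. We use the classical argument of Bertini's theorem for a pencil of quadrics.

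Every minor of $Z_\lambda$ is a polynomial in $\lambda$ of degree at most $r$. Hence $Z_\lambda$ has its maximal rank except at no more than $r$ values of $\lambda$. Elsewhere, the orthogonal projector $P_\lambda$ onto its kernel is differentiable. Differentiating $Z_\lambda P_\lambda=0$ and multiplying on the left by $P_\lambda$ gives $P_\lambda FP_\lambda=0$.

Now let $\gamma\ne0$ be such that $1/\gamma$ is exceptional for no $l$. This excludes at most $rd$ values. If $\omega_\gamma$ is constant along $v$, Lemma 6(b) gives $Z_{1/\gamma}v=0$ for each $l$. Thus $v^{\mathsf T}F_lv=0$ for each $l$, and (S3) gives $Bv=0$. The case $\gamma=0$ is immediate. ∎

## Appendix B. Proof of Theorem 2

The proof of the next lemma bounds the arc length of a rational function by its degree, in the spirit of Spijker (1991).

**Lemma 8** *Let $F$ and $G$ be real symmetric matrices of the same size, with $\operatorname{rank}F\le r$. For $t>0$, put*

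$$q_t(\gamma)=\max\{|v^{\mathsf T}Fv|:\ |v|\le1,\ |(F+\gamma G)v|\le t\}.$$

*Then $\int_{-1}^1q_t(\gamma)\,d\gamma\le64r^3t$.*

**Proof** Let $Z_\lambda=G+\lambda F$, and define $\tilde q_t(\lambda)$ as $q_t$ with $Z_\lambda$ in place of $F+\gamma G$. Both functions are upper semicontinuous, hence measurable.

The resolvent $R_\lambda=(Z_\lambda+\mathrm itI)^{-1}$ satisfies $R_\lambda^{\mathsf T}=R_\lambda$ and $\|R_\lambda\|\le1/t$. Its derivative is $R_\lambda'=-R_\lambda FR_\lambda$. Let $v$ be real with $|v|\le1$ and $|Z_\lambda v|\le t$. Then $x=(Z_\lambda+\mathrm itI)v$ has $|x|^2\le2t^2$, and $v^{\mathsf T}Fv=-x^{\mathsf T}R_\lambda'x$. Hence

$$\tilde q_t(\lambda)\le2t^2\|R_\lambda'\|. \tag{S5}$$

The resolvent identity gives $R_\lambda F=R_0F(I-\lambda R_\lambda F)$. So the range of $R_\lambda'$ lies in the range of $R_0F$, a fixed complex subspace of dimension at most $r$. Let $(y_j)$ be an orthonormal basis of this subspace, and put $\rho_{jk}(\lambda)=y_j^*R_\lambda\bar y_k$. Since $R_\lambda'$ equals its transpose,

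$$R_\lambda'=\sum_{j,k}\rho_{jk}'(\lambda)\,y_jy_k^{\mathsf T},\qquad\text{and so}\qquad\|R_\lambda'\|\le\sum_{j,k}|\rho_{jk}'(\lambda)|.$$

Every minor of $G+\mathrm itI+\lambda F$ has degree at most $r$ in $\lambda$. By Cramer's rule, $\rho_{jk}$ is a ratio of polynomials of degree at most $r$, whose denominator has no real zero. On $\mathbb R$, its real and imaginary parts are ratios of real polynomials of degree at most $2r$, with values in $[-1/t,1/t]$.

Each of these parts is constant or takes every value at most $2r$ times. Its total variation is therefore at most $4r/t$. This gives $\int_{\mathbb R}\|R_\lambda'\|\,d\lambda\le8r^3/t$, and (S5) yields

$$\int_{\mathbb R}\tilde q_t(\lambda)\,d\lambda\le16r^3t\qquad\text{for every }t>0.$$

Finally, $q_t(1/\lambda)=\tilde q_{t|\lambda|}(\lambda)$, and $\tilde q_t$ increases with $t$. Substitute $\gamma=1/\lambda$ and split the range into the sets $2^l\le|\lambda|<2^{l+1}$:

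$$\int_{-1}^1q_t(\gamma)\,d\gamma\le\sum_{l\ge0}4^{-l}\cdot16r^3\cdot2^{l+1}t=64r^3t.\qquad∎$$

**Proof of Theorem 2:**

Write $T_j=\sum_{i\ge j}|Bv_i|^2$, which is at most $r$. Since $J\lesssim p$, the claim is trivial when $m<J$. Assume $m\ge J$, fix $\gamma$, and write $M_\phi=M_\phi(\omega_\gamma)$.

*Estimation of the matrices.* By Assumption 7, Lemma 6(a) and the Cauchy–Schwarz inequality, $\widetilde Y\,u^{\mathsf T}\hat H_\phi u$ has variance $\lesssim1$. Its mean differs from $u^{\mathsf T}M_\phi u$ by

$$\mathbb E_0\{\widetilde Y\,u^{\mathsf T}(\hat H_\phi-H_\phi)u\}+\mathbb E_0\big[\{\mathbb E_0(\widetilde Y\mid X)-\omega_\gamma\}\,u^{\mathsf T}H_\phi u\big],$$

whose modulus is $\lesssim a_m$.

By Chebyshev's inequality, each block average is within a constant times $\sqrt{J/m}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median with probability at least $1-e^{-J/8}$. Take a union bound over $\Phi\times\mathcal N$, and recall that $\|M\|\le2\max_{u\in\mathcal N}|u^{\mathsf T}Mu|$ for symmetric $M$. We obtain an event of probability at least $1-e^{-p}$ on which

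$$\max_{\phi\in\Phi}\|\hat M_\phi-M_\phi\|\le\eta,\qquad\eta\lesssim\sqrt{p/m}+a_m.$$

Here $\eta$ is deterministic and does not depend on $\gamma$.

*The late directions.* Put $N(v)=\max_{\phi\in\Phi}|M_\phi v|$, and define $\hat N$ from $\hat M_\phi$ in the same way. Assumption 7 gives $\|\omega_\gamma\|_2\lesssim1$, so Lemma 6(c) gives $\sum_{i\le j}N(v_i)^2\le C^2$ for a constant $C$. On the event above, the greedy choice of the basis implies that every unit $v\in\operatorname{span}(v_j,\dots,v_p)$ satisfies

$$N(v)\le\hat N(v)+\eta\le\min_{i\le j}\hat N(v_i)+\eta\le Cj^{-1/2}+2\eta=:t_j.$$

*Averaging.* Let $q^{(l)}$ be the function of Lemma 8 for $F=F_l$ and $G=M_{\phi_l}(c)$. Neither matrix depends on $\gamma$, and $M_{\phi_l}=F+\gamma G$. By (S3), every such $v$ has $|Bv|^2\le(4/\kappa_0)\sum_lq^{(l)}_{t_j}(\gamma)$. As $B$ has rank $r$, the sum $T_j$ is at most $r$ times the largest such $|Bv|^2$. Hence

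$$\mathbb E^\gamma T_j\le\frac{4r}{\kappa_0}\sum_{l\le d}q^{(l)}_{t_j}(\gamma)+re^{-p}.$$

Integrate over $\gamma$, apply Lemma 8, and use $e^{-p}\le j^{-1/2}$. ∎

## Appendix C. Proof of Theorem 3

*Step 1: the set $\mathcal G_n$.* The Hölder ball of order $s$ and radius $H$ on $[-1,1]^r$ has sup-norm log covering number $\lesssim(H/\delta)^{r/s}$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). One ball suffices when $\delta\ge H$.

For $R=1,2,4,\dots$, apply this to the functions $g(R\,\cdot)$ with $H=KR^K$ and $\delta=\varepsilon_nR^{K+1}$. Each cover induces a partition of $\mathcal G$, and only finitely many of these partitions are nontrivial. Let $\mathcal G_n$ contain one function from each nonempty cell of their common refinement. Then

$$\log|\mathcal G_n|\lesssim\sum_R(\varepsilon_nR)^{-r/s}\lesssim n\varepsilon_n^2.$$

Every $g\in\mathcal G$ has some $\tilde g\in\mathcal G_n$ with $|g(z)-\tilde g(z)|\lesssim\varepsilon_n(1+|z|)^{K+1}$ for all $z$.

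*Step 2: an oracle inequality.* We follow the method of Barron and Cover (1991) and Zhang (2006), conditionally on the OS. Put $\Lambda^+=\Lambda+\log|\mathcal G_n|$. Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<4$, the sum of $e^{-\Lambda^+}$ over all candidates is at most $\sum_{k\ge1}(4e^{-3})^{rk}\le1$.

For a candidate $\tilde\tau$, put $h=\tilde\tau-\tau$, $V=A-e(X,1)$ and $b=\mu-\hat\mu$. Assumption 1 gives $Y-\hat\mu-V\tau=\epsilon+b$. The excess loss of one subject is therefore

$$\Delta=V^2h^2-2Vh(\epsilon+b),\qquad\text{with }\ \mathbb E_1\Delta\le\mathbb E_1h^2.$$

Let $\lambda=1/(5K^4)$. We use $1/K\le|V|\le1$, the sub-Gaussian bound on $\epsilon$, and then Hoeffding's lemma for $V$ given $X$. This gives

$$\mathbb E_1(e^{-\lambda\Delta}\mid X)\le\exp\Big(-\frac{\lambda h^2}{K^2}+2\lambda^2K^2h^2+\frac{\lambda^2K^2h^2}{2}\Big)=\exp\Big(-\frac{h^2}{10K^6}\Big).$$

Thus $\mathbb E_1e^{-\lambda\Delta}\le1-c_0L(\tilde\tau)\le e^{-c_0L(\tilde\tau)}$, where $c_0=1-e^{-1/(10K^6)}$. By independence of the subjects,

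$$\mathbb E\sum_{\tilde\tau}\exp\Big\{nc_0L(\tilde\tau)-\lambda\sum_i\Delta_i(\tilde\tau)-\Lambda^+(\tilde\tau)\Big\}\le1.$$

Keep only the term for $\hat\tau$ and apply Jensen's inequality. Since $\hat\tau$ minimizes $\lambda\sum_i\Delta_i+\Lambda^+$, we obtain

$$\mathbb E^\gamma\{L(\hat\tau)\mid\mathrm{OS}\}\lesssim\min_{\tilde\tau}\Big\{\mathbb E_1(\tilde\tau-\tau)^2+\frac{\Lambda^+(\tilde\tau)}n\Big\}. \tag{S6}$$

*Step 3: a good candidate.* Fix an integer $k\ge1$. Put $b_j=|Bv_j|^2$, and set $b_j=T_j=0$ for $j>p$. For $j\le\min(k,p)$, obtain $\beta_j$ by rounding each entry of $Bv_j$ toward zero on the grid $n^{-1/2}\mathbb Z$. Then $\tilde B=\sum_j\beta_jv_j^{\mathsf T}$ satisfies $\|\tilde B\|_F^2\le r$ and $\|B-\tilde B\|_F^2\le rk/n+T_{k+1}$.

Let $\tilde\tau=\tilde g(\tilde B\,\cdot)$, with $\tilde g$ from Step 1. Assumption 3 gives $|g(z)-g(z')|\lesssim(1+|z|+|z'|)^K|z-z'|$. For each fixed $q$, Assumption 4 gives $(\mathbb E_1|B'X|^q)^{1/q}\lesssim\|B'\|_F$ for all $B'\in\mathbb R^{r\times p}$. Hence

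$$\mathbb E_1(\tilde\tau-\tau)^2\lesssim\varepsilon_n^2+k/n+T_{k+1}. \tag{S7}$$

To bound the penalty, note that $\log(1+nb_j)\le\log(1+k/j)+njb_j/k$. Moreover,

$$\sum_{j\le k}\log(1+k/j)=\log\binom{2k}{k}\le2k,\qquad\sum_{j\le k}jb_j\le\sum_{j\le k}T_j.$$

Therefore $\Lambda\le5rk+(rn/k)\sum_{j\le k}T_j$. Since $T_{k+1}\le k^{-1}\sum_{j\le k}T_j$, (S6) and (S7) give

$$\mathbb E^\gamma\{L(\hat\tau)\mid\mathrm{OS}\}\lesssim\varepsilon_n^2+\frac kn+\frac1k\sum_{j\le k}T_j.$$

By Theorem 2, the last term has $\overline{\mathbb E}$-expectation $\lesssim k^{-1/2}+\sqrt{p/m}+a_m$. Taking $k=\lceil n^{2/3}\rceil$ proves (4). For (5), take $k=p$, for which $T_{k+1}=0$ and $\Lambda\lesssim p\log n$.

*Step 4: the untruncated loss.* Let $\hat B$ be the fitted index matrix, and fix the data. Then $|\hat\tau-\tau|\lesssim(1+|BX|+|\hat BX|)^K$. By Assumption 4, the right side is $\lesssim(\log n)^K$ outside a set of probability $\lesssim n^{-2}$, and its fourth moment is $\lesssim1$. Hence $\mathbb E_1(\hat\tau-\tau)^2\lesssim(\log n)^{2K}L(\hat\tau)+1/n$. ∎

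## Appendix D. Proofs of Theorems 4 and 5

We use two standard facts.

- The cube $\{\pm1\}^k$ contains a set $\Theta_k$ with $\log|\Theta_k|\ge k/8$ and pairwise Hamming distances at least $k/4$ (Massart, 2007, Lemma 4.7).
- By Fano's inequality, if $\theta$ is uniform on $\Theta_k$, then for any reference law $P_*$ every decoder errs with probability at least $1-\{\max_\theta\mathrm{KL}(P_\theta\|P_*)+\log2\}/\log|\Theta_k|$. This is at least $3/4$ when $k\ge64$ and every divergence is at most $k/64$.

**Lemma 9** *In model (6), let $k\ge64$, and let $\tau_\theta\in\mathcal T$, $\theta\in\Theta_k$, satisfy $\mathbb E_1\min\{(\tau_\theta-\tau_{\theta'})^2,1\}\ge\delta$ for $\theta\ne\theta'$. Suppose that*

$$\tau_\theta=\tau_*+\sum_lu_{\theta,l}\,\chi_l+\rho_\theta,$$

*where the $u_{\theta,l}$ are real numbers and the finitely many functions $\chi_l$ satisfy $\mathbb E_0(\sum_l\chi_l^2)^2\le1/12$. If*

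$$\frac n8\|\tau_\theta-\tau_*\|_2^2+2|u_\theta|^2+\frac m8\|\rho_\theta\|_2^2\le\frac k{64}\qquad\text{for all }\theta, \tag{S8}$$

*then $\mathcal R(\mathcal T)\ge\delta/16$.*

**Proof** Draw $\theta$ uniformly. Independently, draw $c=\sum_l\zeta_l\chi_l$ with i.i.d. standard normal $\zeta_l$. Then $\mathbb E\|c\|_4^4\le1/4$, so $\|c\|_4\le1$ with probability at least $3/4$.

Fix $|\gamma|\ge1/2$, and reveal $\Xi=u_\theta+\gamma\zeta$ along with the data. Under the reference law, let $\Xi\sim N(0,\gamma^2I)$, let the RCT have effect $\tau_*$, and let the OS have contrast $\tau_*+\sum_l\Xi_l\chi_l$. In (6), changing the contrast by $h$ costs divergence $\|h\|_2^2/8$ per subject. By the chain rule, the divergence of the law under $\theta$ from the reference law is at most the left side of (S8).

The square root of the truncated loss satisfies the triangle inequality. Nearest-neighbour decoding and Fano's inequality then show that every estimator has loss at least $\delta/4$ with probability at least $3/4$. With probability at least $1/2$, this event occurs together with $\|c\|_4\le1$. The prior does not depend on $\gamma$, and $|\gamma|\ge1/2$ covers half of $[-1,1]$. Averaging gives $\delta/16$. ∎

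*The index construction.* Let $64\le k\le p-r$. Write the first $r+k$ covariates as $(x_1,x',y)$, with $x'\in\mathbb R^{r-1}$ and $y\in\mathbb R^k$. For $\alpha\in(0,1/2]$ and $\vartheta=\theta/\sqrt k$, define

$$B_\theta x=\big(\sqrt{1-\alpha}\,x_1+\sqrt\alpha\,\vartheta^{\mathsf T}y,\ x'\big).$$

Consider links $g(z)=g_1(z')+z_1g_2(z')+\nu z_1^2/2$ of two kinds:

- the quadratic link $|z|^2/2$, for which $\nu=1$ and $g_2=0$;
- a link with $\nu=0$ and with $g_2\not\equiv0$ continuous and of polynomial growth.

Put $h(x)=g_2(x')+\nu\sqrt{1-\alpha}\,x_1$. For a function $\tau_*$ that does not depend on $\theta$,

$$\tau_\theta(x):=g(B_\theta x)=\tau_*(x)+\sqrt\alpha\,h(x)\,\vartheta^{\mathsf T}y+\frac{\nu\alpha}2\{(\vartheta^{\mathsf T}y)^2-1\}. \tag{S9}$$

In both cases $\|h\|_2\gtrsim1$ and $\|h\|_4\lesssim1$, with constants depending on $g$. Hence $\|\tau_\theta-\tau_*\|_4\lesssim\sqrt\alpha$.

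The last two terms of (S9) are respectively odd and even in $y$, and $|\vartheta-\vartheta'|\ge1$ for $\theta\ne\theta'$. Thus $\|\tau_\theta-\tau_{\theta'}\|_2^2\ge\alpha\|h\|_2^2$. The Paley–Zygmund inequality now gives a separation $\delta\gtrsim\alpha$ in the truncated loss.

For a small constant $c_1>0$, define

$$\chi_j=c_1k^{-1/2}h(x)y_j,\qquad\chi_{jl}=c_1k^{-1}(y_jy_l-\mathbf 1\{j=l\}),\qquad j,l\le k.$$

Since $\|\sum\chi^2\|_2\le\sum\|\chi\|_4^2\lesssim c_1^2$, these functions jointly meet the moment condition of Lemma 9.

The linear term in (S9) is a combination of the $\chi_j$ with squared coefficient norm $\alpha k/c_1^2$. When $\nu=1$, the quadratic term can be treated in two ways. It is a combination of the $\chi_{jl}$ with squared coefficient norm $\alpha^2k^2/(4c_1^2)$. Alternatively, it can serve as $\rho_\theta$, with $\|\rho_\theta\|_2^2=\alpha^2/2$.

So (S8) holds once $n\alpha+k\alpha+\nu\alpha^2\min(k^2,m)$ is a sufficiently small multiple of $k$. Lemma 9 then bounds the minimax risk of any class containing the $\tau_\theta$ from below by a constant times

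$$\min(1,k/n)\quad\text{if }\nu=0,\qquad\quad\min\Big\{1,\ \frac kn,\ \max\big(k^{-1/2},\sqrt{k/m}\big)\Big\}\quad\text{if }\nu=1. \tag{S10}$$

**Proof of Theorem 4:**

(a) The link $g_0(z)=|z|^2/2$ belongs to $\mathcal G$ for large $K$. Taking $\xi=0$ shows that its curvature is at least one.

Suppose $p\ge r+64$. In (S10), the choice $k=\min\{p-r,\ 64\lceil n^{2/3}\rceil\}$ gives the order $\min(p/n,n^{-1/3})$. The choice $k=p-r$ gives $\min(1,p/n,\sqrt{p/m})$. Together these yield the second term of the theorem. If $p<r+64$, that term is $\lesssim1/n$ and is dominated by the first.

For the first term, fix $Bx=(x_1,\dots,x_r)$. Let $N=64\lceil n^{1/(2s+r)}\rceil$ and $k=N^r$. Take a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^r$. Let $\psi_1,\dots,\psi_k$ be its rescaled copies on the subcubes of $[0,1]^r$ of side $1/N$. Put

$$g_\theta=g_0+c_2N^{-s}\sum_j\theta_j\psi_j.$$

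The perturbation has Hölder norm $\lesssim c_2$ on $\mathbb R^r$, so $g_\theta\in\mathcal G$ for large $K$. It changes $\mathbb E_0[\tau\{(w^{\mathsf T}X)^2-1\}]$ by $\lesssim c_2$, so the curvature remains at least $1/2$ for small $c_2$.

Apply Lemma 9 with $\tau_*=g_0(B\,\cdot)$, $\chi_j=\psi_j(B\,\cdot)/2$ and $\rho_\theta=0$. The left side of (S8) is $\lesssim c_2^2(n+k)N^{-2s}\lesssim c_2^2k$, so (S8) holds for small $c_2$. The separation is $\delta\gtrsim N^{-2s}$, which gives the first term.

(b) Use (S9) with the quadratic link, $k=p-r$, and $\alpha$ a small multiple of $\min(1,k/n)$. Take $\gamma=1$ and $c=\tau_*-\tau_\theta$, so that $\|c\|_4\le1$. The law of the OS is then the same for all $\theta$. The RCT divergence from the law with effect $\tau_*$ is $\lesssim n\alpha$, and hence at most $k/64$. Fano's inequality gives risk $\gtrsim\alpha$. ∎

**Proof of Theorem 5:**

(a) For Gaussian covariates and $\xi,w\in\operatorname{row}(B)$, the expression (S4) depends on $X$ only through $BX\sim N(0,I_r)$. Hence $\kappa\{g(B\,\cdot)\}$ is at least the curvature of $g$ under $N(0,I_r)$. That number is positive by Proposition 1(a), and it does not depend on $B$ or $p$. Apply the proof of Theorem 3 with $\mathcal G_n=\{g\}$, which removes the term $\varepsilon_n^2$, and with $a_m=0$.

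(b) Rotating the argument of $g$ leaves $\mathcal T_g$ unchanged. We may therefore assume that $g$ is affine along the first coordinate, so that $g(z)=g_1(z')+z_1g_2(z')$. The function $g_2(z')=g(1,z')-g(0,z')$ is continuous and of polynomial growth. It is not identically zero, because $g$ is constant along no direction. The claim is (S10) with $\nu=0$ and $k=p-r$. ∎
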